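\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\astat}{\alpha^{\rm STAT}}
\newcommand{\acomp}{\alpha^{\rm COMP}}
\newcommand{\aon}{\alpha^{\rm ON}}

\title{An Online Phase Transition for $\beta$-Independent and\\ Distance-$k$ Independent Sets in Random Hypergraphs and Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dhawan, Dinh, K{\i}z{\i}lda\u{g}, Maitra and \c{S}ahin proved that online algorithms for independent sets in dense random hypergraphs stop exactly at the greedy threshold. They asked about two variants in which a rejected vertex can invalidate earlier decisions: $\beta$-independent sets in $H_r(n,p)$ and distance-$k$ independent sets in $G(n,p)$. We determine both online thresholds, the first for fixed $1\le\beta\le r-2$ and $n^{-(r-1)}\ll p\ll n^{-(r-1-\beta)}$, and the second for fixed $k\ge2$ and $\log n\ll np\ll(n\log n)^{1/k}$. They can lie polynomially far below what efficient algorithms achieve.

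Let $\kappa$ be the size at which a typical set blocks a $1-1/e$ fraction of the vertices, and put $\beta=1$ in the distance problem. A polynomial-time algorithm asymptotically reaches $\kappa(\log(n/\kappa))^{1/\beta}$. If $\kappa\ll\sqrt n$, online algorithms have a sharp threshold at $\kappa(\log(n/\kappa^2))^{1/\beta}$. If $\kappa=\Omega(\sqrt n)$, their threshold has order $(\kappa^\beta n)^{1/(\beta+2)}$ and is coarse, and we find the exact limit of the optimal success probability. We also find the sharp threshold when $R$ accepted vertices may be discarded at the end, for $R$ tending to infinity more slowly than the optimum. Finally, we show that the largest distance-$k$ independent set in $G(n,d/n)$ has size $(2+o(1))n\log(d^k)/d^k$ with high probability whenever $1\ll d\ll(n\log n)^{1/k}$.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns two strengthenings of independence. A set of vertices in an $r$-uniform hypergraph is \emph{$\beta$-independent} if it meets every edge in at most $\beta$ vertices. A set of vertices in a graph is \emph{distance-$k$ independent} if any two of its members are at distance more than $k$. Ordinary independence is the case $\beta=r-1$, or $k=1$. We ask how large a set of either kind an online algorithm can find in the random hypergraph $H_r(n,p)$ or the random graph $G(n,p)$. Such an algorithm examines one vertex at a time, sees the edges spanned by the vertices examined so far, and must accept or reject the current vertex at once.

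For ordinary independent sets the answer is the greedy threshold. In $G(n,1/2)$, greedy finds half of the optimum with high probability (whp)~\cite{GM}, and Karp asked whether any efficient algorithm does better~\cite{Karp}. Gamarnik, K{\i}z{\i}lda\u{g} and Warnke showed that no online algorithm does~\cite{GKW}. Dhawan, Dinh, K{\i}z{\i}lda\u{g}, Maitra and \c{S}ahin~\cite{DDKMS} extended this to $H_r(n,p)$ with constant $p$, where the gap is a factor $r^{1/(r-1)}$. They proposed generalizing their results to $\beta<r-1$, and asked whether distance-$k$ independent sets have a statistical--computational gap~\cite[Section~1.4 and Question~1.13]{DDKMS}. They also identified the obstacle: a set that looks valid can be ruined by a vertex that arrives later, even if that vertex is rejected.

We show that no online algorithm can avoid this obstacle, and we compute its cost. The ratio between the online and greedy thresholds varies continuously with the exponent of $p$, and it reaches zero when the optimum is about $\sqrt n$. Beyond that point online algorithms lose a power of $n$.

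\subsection{Comparison between Online and Polynomial-Time Algorithms}

For ordinary independent sets, the gap for online algorithms in the dense regime equals the gap for local and low-degree algorithms in the sparse regime~\cite{RV,Wein,DW}. This agreement is one reason to read online lower bounds as evidence of computational hardness.

The agreement between these classes breaks down for every $\beta<r-1$. Consider $1$-independent sets in $H_3(n,c/n^2)$ with $c>0$ fixed. The isolated vertices form such a set, and whp there are linearly many. In contrast, we prove that the best online algorithm reaches size $zn^{2/3}$ with probability tending to $e^{-cz^3/6}$, for each fixed $z>0$. The greedy threshold returns, at growing average degree, once the algorithm may take back enough of its decisions.

\subsection{Summary of Main Results}\label{sec:summary}

Fix $1\le\beta\le r-2$ in the hypergraph problem and $k\ge2$ in the distance problem. We describe both with the following parameters.
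\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c|c}
Problem & $\beta$ & $h$ & $q$ & Range in this subsection\\ \hline
Hypergraph & $\beta$ & $r-1-\beta$ & $pn^h/h!$ & $n^{-(r-1)}\ll p\ll n^{-h}$\\
Distance, $d=np$ & $1$ & $k-1$ & $d^k/n$ & $\log n\ll d\ll(n\log n)^{1/k}$
\end{tabular}
\end{center}
Thus $q$ is asymptotically the expected number of edges containing $\beta+1$ given vertices, or of paths of length $k$ joining two given vertices. Each such edge or path uses $h$ further vertices. With natural logarithms, put
\begin{equation}\label{eq:params}
\kappa=\Big(\frac{\beta!}{q}\Big)^{1/\beta},\qquad N=\frac n\kappa,\qquad M=\frac n{\kappa^2},
\end{equation}
and
\[
\astat=\kappa\big((\beta+1)\log N\big)^{1/\beta},\qquad \acomp=\kappa(\log N)^{1/\beta}.
\]
These are the analogues of the statistical and computational thresholds of~\cite{DDKMS}.

\begin{theorem}[Informal version of Theorems~\ref{thm:Hstat} and~\ref{thm:Dstat}]
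In the ranges above, the optimum is $(1+o(1))\astat$ whp. In the distance problem, $d\gg\log n$ may be weakened to $d\to\infty$.
\end{theorem}

The hypergraph statement is due to Krivelevich and Sudakov~\cite{KS}. For the distance problem, Atkinson and Frieze~\cite{AF} treated large constant $d$. As reported in~\cite[Section~1.4]{DDKMS}, the recent work~\cite{F26} finds the order of magnitude and poses the leading constant as an open problem.

Our main result locates the online threshold.

\begin{theorem}[Informal version of Theorems~\ref{thm:ach}, \ref{thm:imp} and~\ref{thm:Donline}]
In the ranges above, the following hold for both problems.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa\ll\sqrt n$, online algorithms have a sharp threshold at $\kappa(\log M)^{1/\beta}$.
\item If $\kappa=\Omega(\sqrt n)$ and $K=\Theta((\kappa^\beta n)^{1/(\beta+2)})$, the best online algorithm reaches size $K$ with probability
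\[
\exp\Big(-\frac{h}{(\beta+1)M}\int_0^{K/\kappa}y^{\beta+1}e^{y^\beta}\,dy\Big)+o(1).
\]
\item If $R=o(\acomp)$ accepted vertices may be discarded at the end and $(R+1)M\to\infty$, there is a sharp threshold at $\kappa(\log((R+1)M))^{1/\beta}$. The choice $R=\lfloor\kappa\rfloor$ gives a polynomial-time algorithm reaching $(1-\epsilon)\acomp$ whp, for any fixed $\epsilon>0$.
\end{enumerate}
\end{theorem}

The lower bounds place no limit on running time. To read off the gaps, let $\kappa=n^{\theta+o(1)}$. Without discards, the ratio of the optimum to the online threshold is
\[
\Big((\beta+1)\,\frac{1-\theta}{1-2\theta}\Big)^{1/\beta}+o(1)\quad\text{if }\theta<\tfrac12,
\qquad
n^{(2\theta-1)/(\beta+2)+o(1)}\quad\text{if }\theta>\tfrac12 .
\]
The factor $(\beta+1)^{1/\beta}$ suggested by~\cite{DDKMS} is therefore correct only at $\theta=0$. With $R=n^{\rho+o(1)}$ discards, where $\max\{0,2\theta-1\}<\rho<\theta<1$, the denominator $1-2\theta$ becomes $1-2\theta+\rho$. Hence for $0<\theta<1$ it takes $\kappa^{1-o(1)}$ discards to recover $\acomp$.

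\subsection{Proof Overview}

Suppose that almost all vertices have arrived and the algorithm holds a valid set of size $y\kappa$. The next vertex can be added with probability about $e^{-y^\beta}$. It ruins the set with probability about $\frac{h}{\beta+1}y^{\beta+1}/N$, whether or not it is accepted. The ratio of the second quantity to the first is the expected damage suffered while the set grows by one vertex. Summing over the sizes gives the integral above.

For achievability, we reject all but the last $o(n)$ vertices. We then run greedy at a prescribed pace, so that it reaches its target just as the input ends.

For impossibility, we attach to an arbitrary algorithm a valid subset of its accepted vertices. If this subset becomes large early, it is ruined too often in the remaining rounds. Otherwise it passes through almost every size late in the process. At each size there is a race between a vertex that extends the subset and a vertex that ruins it, and the algorithm cannot improve its odds in this race.

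For the distance-$k$ independence number we follow Frieze's method of combining a weak second moment bound with concentration~\cite{F90}. The difficulty is that a single vertex can create short paths between many members of a set. We therefore look for the set inside a small reservoir, and at first forbid only paths whose interiors avoid the reservoir. A first moment argument shows that near-optimal solutions of this relaxed problem can be repaired cheaply.

\subsection{Summary and Open Problems}

In the stated ranges, our results settle both questions of~\cite{DDKMS} for online algorithms. Two problems remain.

\paragraph{Low-Degree Algorithms} We show that $o(\acomp)$ discards do not take an online algorithm beyond $(1+\epsilon)\acomp$. We prove no lower bound for local or low-degree algorithms. Is $\acomp$ their threshold when the average degree is a large constant?

\paragraph{Small Degrees} For the distance problem with $d=O(\log n)$, an algorithm may gain by preferring vertices of low degree. Remark~\ref{rem:small} gives a polynomial gap there when $d\to\infty$, but we do not determine the optimal success probability.

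\section{Main Results}\label{sec:main}

All asymptotics are as $n\to\infty$, with $r,\beta,k$ fixed.

\begin{definition}[The two problems]
The hypergraph $H_r(n,p)$ has vertex set $[n]$, and its edges are $r$-sets chosen independently with probability $p$. We write $G(n,p)=H_2(n,p)$. In the hypergraph problem, a \emph{conflict} is a set of $\beta+1$ vertices lying in a common edge. In the distance problem, it is a pair of vertices at distance at most $k$. A set is \emph{feasible} if it contains no conflict.
\end{definition}

\begin{definition}[Online algorithms with $R$ discards]
In each of $n$ rounds, a randomized algorithm chooses a new vertex, sees the (hyper)graph induced by all vertices chosen so far, and accepts or rejects the new vertex. After the last round it may discard at most $R$ accepted vertices, and it outputs the rest. We write $\pi_n(K,R)$ for the supremum, over such algorithms, of the probability that the output is feasible in the whole (hyper)graph and has size at least $K$.
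\end{definition}

For $R=0$ this is the arrival model of~\cite[Definition~2.3]{DDKMS}, with an infeasible output counted as a failure. One cannot usefully demand feasibility with probability one, since any $\beta+1$ vertices accepted before the last round may become a conflict in that round.

With $h,q$ as in Section~\ref{sec:summary} and $\kappa,N,M$ as in~\eqref{eq:params}, define
\[
f(y)=\frac{h}{\beta+1}\,y^{\beta+1}e^{y^\beta},\qquad F(x)=\int_0^xf(y)\,dy,\qquad \aon(\Lambda)=\kappa F^{-1}(\Lambda M).
\]
Note that
\begin{equation}\label{eq:Fasy}
F(x)\sim\frac{h\,x^{\beta+2}}{(\beta+1)(\beta+2)}\quad(x\to0),\qquad \log F(x)\sim x^\beta\quad(x\to\infty).
\end{equation}
We consider two regimes.
\begin{itemize}
\item[(A)] $M=O(1)$, $R=0$, and $\Lambda>0$ is a constant.
\item[(B)] $N\to\infty$, $R=o(\acomp)$, $M+R\to\infty$, and $\Lambda=R+1$.
\end{itemize}

\subsection{$\beta$-Independent Sets in $H_r(n,p)$}

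In this subsection we assume
\begin{equation}\label{eq:Hrange}
1\le\beta\le r-2,\qquad pn^{r-1}=\Omega(1),\qquad pn^{r-1-\beta}\to0 .
\end{equation}
The last two conditions say that $N=\Omega(1)$ and $\kappa\to\infty$. In particular, constant average degree is allowed in regime (A). We first record the known benchmark.

\begin{theorem}[Krivelevich and Sudakov~\cite{KS}]\label{thm:Hstat}
Assume~\eqref{eq:Hrange} and $N\to\infty$. Then whp the largest $\beta$-independent set in $H_r(n,p)$ has size $(1+o(1))\astat$.
\end{theorem}

The next two theorems give an algorithm and a matching lower bound.

\begin{theorem}\label{thm:ach}
Assume~\eqref{eq:Hrange} and fix $\epsilon\in(0,1)$. In regime (A),
\[\liminf\pi_n(\aon(\Lambda),0)\ge e^{-\Lambda}.\]
In regime (B), $\pi_n((1-\epsilon)\aon(\Lambda),R)\to1$, and this is achieved in polynomial time.
\end{theorem}

\begin{theorem}\label{thm:imp}
Assume~\eqref{eq:Hrange} and fix $\epsilon\in(0,1)$. In regime (A),
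\[\limsup\pi_n(\aon(\Lambda),0)\le e^{-\Lambda}.\]
In regime (B), $\pi_n((1+\epsilon)\aon(\Lambda),R)\to0$.
\end{theorem}

We say that $K$ is a \emph{sharp threshold} if $\pi_n((1-\epsilon)K,R)\to1$ and $\pi_n((1+\epsilon)K,R)\to0$ for each fixed $\epsilon\in(0,1)$.

\begin{corollary}\label{cor}
Assume~\eqref{eq:Hrange}.
\begin{enumerate}[label=(\roman*)]
\item If $M\to\infty$ and $R=0$, then $\kappa(\log M)^{1/\beta}$ is a sharp threshold.
\item If $M\to0$, then for each fixed $z>0$,
\[\pi_n\big(z(n/q)^{1/(\beta+2)},0\big)\to\exp\big(-hz^{\beta+2}/(\beta+2)!\big).\]
\item If $N\to\infty$ and $\lfloor\kappa\rfloor\le R=o(\acomp)$, then $\acomp$ is a sharp threshold.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), $N=\sqrt{nM}\to\infty$, so regime (B) and~\eqref{eq:Fasy} apply. In (ii), \eqref{eq:Fasy} gives $\aon(\Lambda)^{\beta+2}\sim(\beta+2)!\,\Lambda n/(hq)$ for each fixed $\Lambda$, and $\pi_n(K,0)$ is monotone in $K$. In (iii), $M+R\to\infty$ because $M\kappa^2=n$. Moreover $N\le(R+1)M\le N(\log N)^{1/\beta}$ for large $n$, so $\aon(R+1)\sim\acomp$.
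\end{proof}

\subsection{Distance-$k$ Independent Sets in $G(n,p)$}

Here $d=np$, $\kappa=n/d^k$, $N=d^k$ and $M=d^{2k}/n$.

\begin{theorem}\label{thm:Dstat}
Let $k\ge2$, $d\to\infty$ and $d^k=o(n\log n)$. Then whp the largest distance-$k$ independent set in $G(n,p)$ has size $(2+o(1))\,n\log(d^k)/d^k$.
\end{theorem}

\begin{theorem}\label{thm:Donline}
Let $k\ge2$, $d/\log n\to\infty$ and $d^k=o(n\log n)$. With these assumptions in place of~\eqref{eq:Hrange}, Theorems~\ref{thm:ach} and~\ref{thm:imp} and Corollary~\ref{cor} hold for the distance problem.
\end{theorem}

The transition is thus at $d=n^{1/(2k)}$. In the range of Theorem~\ref{thm:Donline}, the online threshold without discards is $n\log(d^{2k}/n)/d^k$ for $d\gg n^{1/(2k)}$. It has order $(n^2/d^k)^{1/3}$ for $d=O(n^{1/(2k)})$.

\section{Further Background}

\subsection{Stronger Notions of Independence}

Krivelevich and Sudakov~\cite{KS} found the number of $\beta$-independent sets needed to partition $H_r(n,p)$. The theorem of Atkinson and Frieze~\cite{AF} for large constant $d$ includes lower-order terms, which Theorem~\ref{thm:Dstat} does not provide. Eide and Pra{\l}at~\cite{EP} analyze a greedy construction of distance-$k$ independent sets in their study of sets in general position. That construction uses distances in the whole graph, so it is not online in the present sense.

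\subsection{Lower Bounds for Online Algorithms}

The method of~\cite{GKW} stops an algorithm, resamples the unseen edges, and applies an overlap gap argument. It has been adapted to balanced independent sets~\cite{DKM}, hypergraphs~\cite{DDKMS} and common induced subgraphs~\cite{GRS}. For induced matchings, Dhawan, K{\i}z{\i}lda\u{g}, Maitra, Mao and Wee~\cite{DKMMW} replaced the resampling by a first moment bound at a stopping time. We also work with stopping times in a single instance. In all of these earlier problems a valid partial solution stays valid, and the barrier is a shortage of extensions. In ours the barrier is the risk incurred while waiting for an extension.

\section{$\beta$-Independent Sets in $H_r(n,p)$}\label{sec:H}

We prove Theorems~\ref{thm:ach} and~\ref{thm:imp} from estimates for a single round. Section~\ref{sec:Donline} reuses these proofs for the distance problem.

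\subsection{Statistical Threshold}

We explain how Theorem~\ref{thm:Hstat} follows from~\cite{KS}; it is not used in our other proofs. Let $D=\beta\binom{r-1}{\beta}\binom{n-1}{r-1}p$. By~\cite{KS}, if $D\to\infty$ and $D=o(n^\beta)$, then whp the vertices can be partitioned into $(1+o(1))(D/((\beta+1)\log D))^{1/\beta}$ sets that are $\beta$-independent. Since $D\sim\beta N^\beta$, one of them has size at least $(1-o(1))\astat$. Conversely, for $K=\lceil(1+\epsilon)\astat\rceil$, the expected number of $\beta$-independent $K$-sets is at most
\[
\binom nK\exp\Big(-p\binom K{\beta+1}\binom{n-K}h\Big)\le N^K\,N^{-((1+\epsilon)^\beta-o(1))K}=o(1).
\]

\subsection{Estimates for One Round}\label{sec:round}

From now on write
\[
\alpha=\aon(\Lambda)=\kappa x,\qquad g(y)=\frac{h}{\beta+1}\cdot\frac{y^{\beta+1}}N .
\]
Then $F(x)=\Lambda M$, $g(y)e^{y^\beta}=f(y)/N$ and $\kappa/N=1/M$. We use three elementary facts.
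\begin{itemize}
\item[(F1)] $F$ is convex and $F(0)=0$. So $F(cx)\ge cF(x)$ for $c\ge1$, and $F(cx)\le cF(x)$ for $c\le1$.
\item[(F2)] If $x\to\infty$, then $F(cx)/F(x)$ tends to $\infty$ for fixed $c>1$ and to $0$ for fixed $c<1$.
\item[(F3)] If $x=O(1)$ and $|\eta|\le1/2$, then $F((1+\eta)x)=(1+O(|\eta|))F(x)$.
\end{itemize}
In regime (B), we pass to subsequences and assume that either $R\to\infty$, or $R$ is bounded and $M\to\infty$. In the second case $x\to\infty$.

\begin{lemma}\label{lem:par}
In both regimes,
\[
\alpha\to\infty,\qquad \alpha=o(n),\qquad g(x)=o(1),\qquad R+1=o\big(\alpha\min\{1,x^\beta\}\big).
\]
Moreover, $x=O(1)$ in regime (A), and $x^\beta\le(1+o(1))\log N$ in regime (B).
\end{lemma}

\begin{proof}
We use only that $\kappa=O(n)$, and that $\acomp\to\infty$ in regime (B). Since $R+1=\Theta(\Lambda)$, it suffices to prove the fourth assertion for $\Lambda$. The first assertion follows from the fourth. We have
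\begin{equation}\label{eq:ratio}
\frac\Lambda\alpha=\frac{F(x)}{Nx}\le g(x)e^{x^\beta},\qquad g(x)=\frac h{\beta+1}\cdot\frac\alpha n\cdot x^\beta .
\end{equation}

In regime (A), $x=O(M^{1/(\beta+2)})=O(1)$. Hence $\alpha=O((\kappa^\beta n)^{1/(\beta+2)})=o(n)$, and~\eqref{eq:ratio} gives the remaining claims.

In regime (B), $\Lambda=o(\acomp)$, so $F(x)\le N(\log N)^{1/\beta}$ and $x^\beta\le(1+o(1))\log N$. It follows that $\alpha/n=x/N\le N^{-1+o(1)}$ and $g(x)=o(1)$. If $x^\beta\ge\frac12\log N$, then $\alpha\ge\acomp/2$ and the fourth assertion is immediate. Otherwise~\eqref{eq:ratio} gives $\Lambda/\alpha\le N^{-1/2+o(1)}x^\beta=o(\min\{1,x^\beta\})$.
\end{proof}

No information about an unchosen vertex is ever revealed. Relabelling the vertices in order of arrival therefore preserves the distribution of the input, and we may assume that vertex $t$ arrives in round $t$. Let $H_t$ be the input restricted to $[t]$. Let $\cF_t$ be generated by $H_t$ and the algorithm's random choices through round $t$.

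Let $J\subseteq[t-1]$ be determined by $\cF_{t-1}$ and feasible in $H_{t-1}$. We say that $t$ \emph{extends} $J$ if $J\cup\{t\}$ is feasible in $H_t$, and that $t$ \emph{spoils} $J$ if $J$ is not feasible in $H_t$. These events are disjoint. Put
\[
a=\P[t\text{ extends }J\mid\cF_{t-1}],\qquad Z=\#\{\text{conflicts of }H_t\text{ contained in }J\}.
\]

\begin{lemma}\label{lem:step}
Let $t_0=n-o(n)$ and let $C$ be a constant. There are events $\cG_t\in\cF_t$, for $t_0\le t<n$, which whp all occur and have the following property. If $t>t_0$ and $1\le|J|=s=\kappa y\le C\alpha$, then on $\cG_{t-1}$,
\begin{align}
\E[Z\mid\cF_{t-1}]&\le(1+o(1))\,g(y), & a&\ge e^{-(1+o(1))y^\beta},\label{eq:up}\\
\P[Z\ge1\mid\cF_{t-1}]&\ge(1-o(1)-O(1/s))\,g(y), & a&\le e^{-(1-o(1)-O(1/s))y^\beta}.\label{eq:low}
\end{align}
The error terms are deterministic and uniform in $t$ and $J$.
\end{lemma}

For $J=\emptyset$ we have $Z=0$ and $a=1$, so~\eqref{eq:up} holds trivially.

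\begin{proof}
We take each $\cG_t$ to be the sure event; these events are needed only for the distance problem. Among the $r$-sets revealed in round $t$, exactly
\[n_i=\binom si\binom{t-1-s}{r-1-i}\]
meet $J$ in $i$ vertices. As $s=o(n)$ and $t\sim n$, we have $n_{i+1}\le O(s/n)\,n_i$ and
\[
pn_\beta=(1+o(1))\,q\binom s\beta,\qquad pn_{\beta+1}=(1+o(1))\,\frac{hq}n\binom s{\beta+1}.
\]
Vertex $t$ extends $J$ exactly when no revealed $r$-set with $i\ge\beta$ is an edge. It spoils $J$ exactly when one with $i\ge\beta+1$ is an edge. Therefore
\begin{gather*}
a=(1-p)^{(1+o(1))n_\beta},\qquad \P[Z\ge1\mid\cF_{t-1}]\ge1-(1-p)^{n_{\beta+1}},\\
\E[Z\mid\cF_{t-1}]\le p\sum_{i\ge\beta+1}\binom i{\beta+1}n_i\le(1+o(1))\,pn_{\beta+1}.
\end{gather*}
Now $qs^\beta/\beta!=y^\beta$ and $(hq/n)s^{\beta+1}/(\beta+1)!=g(y)$. The claims follow because $p=o(1)$, $g(y)=o(1)$, and $(1-O(1/s))s^i/i!\le\binom si\le s^i/i!$ for fixed $i$.
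\end{proof}

\subsection{Achievability Result}\label{sec:ach}

The algorithm has two parameters: a target $K=\Theta(\alpha)$ and a constant $\eta\in(0,1)$. Its schedule is defined by $u_0=0$ and
\[
y_j=\frac{u_{j-1}+\eta K}{\kappa},\qquad w_j=e^{-y_j^\beta},\qquad u_j=u_{j-1}+w_j .
\]
Let $m$ be the least index with $u_m\ge K$. Then $u_m<K+1$ and
\begin{equation}\label{eq:m}
m\le(K+1)\exp\big(((1+\eta)K/\kappa)^\beta\big).
\end{equation}

\paragraph{Paced greedy algorithm} Reject the first $n-m$ vertices and set $J=\emptyset$. For $j=1,\dots,m$, treat vertex $t=n-m+j$ as follows.
\begin{enumerate}
\item If $t$ extends $J$, then with probability $\min\{1,w_j/a\}$ accept it and add it to $J$. In all other cases reject it.
\item If $t$ spoils $J$, choose one vertex from each conflict in $J$. Remove the chosen vertices from $J$ and mark them to be discarded.
\end{enumerate}
After round $t$, the set $J$ is feasible in $H_t$. The run counts as a failure if more than $R$ vertices are marked. The number $a$ is an explicit power of $1-p$, so the algorithm runs in polynomial time.

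\begin{proposition}\label{prop:alg}
Suppose that $m=o(n)$, and let $\mu=F((1+2\eta)K/\kappa)/M$. There are nonnegative integer random variables $B,B'$ such that whp the algorithm accepts at least $K-K^{2/3}$ vertices and marks at most $B+B'$. Here $\E B'=o(\mu)$, and $B$ is stochastically dominated by a sum of independent Bernoulli variables whose means are uniformly $o(1)$ and total at most $\mu$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:step} with $t_0=n-m$. Call round $t=t_0+j$ \emph{regular} if $\cG_{t-1}$ holds and at most $u_{j-1}+\eta K/2$ vertices were accepted before it. Since $\kappa y_j\le2K$, a regular round starts with $|J|\le(1-\eta/4)\kappa y_j$. For large $n$, \eqref{eq:up} then gives
\begin{equation}\label{eq:reg}
a\ge w_j,\qquad \E[Z\mid\cF_{t-1}]\le g(y_j)=o(1).
\end{equation}

The conditional probability of accepting in round $t_0+j$ is always at most $w_j$, and it equals $w_j$ in a regular round. The number of acceptances minus the sum of these conditional probabilities is a martingale with variance at most $u_m<K+1$. By Doob's inequality, whp it never exceeds $K^{2/3}$ in absolute value. If this happens and all the $\cG_t$ occur, then every round is regular. At least $u_m-K^{2/3}$ vertices are then accepted.

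Let $B$ count the regular rounds with $Z\ge1$, and let $B'$ be the sum of $(Z-1)_+$ over regular rounds. When all rounds are regular, at most $B+B'$ vertices are marked. By~\eqref{eq:reg}, $B$ is dominated by a sum of independent Bernoulli variables with means $g(y_j)$. Since $f$ is increasing,
\[
\sum_{j=1}^m g(y_j)=\frac1N\sum_{j=1}^m f(y_j)(u_j-u_{j-1})\le\frac\kappa N\,F\Big(\frac{u_m+\eta K}\kappa\Big)\le\mu .
\]
Finally, in a regular round $\E[(Z-1)_+\mid\cF_{t-1}]=o(g(y_j))$. If $|J|\ge\sqrt K$, this follows by subtracting the first inequality of~\eqref{eq:low} from that of~\eqref{eq:up}. If $|J|<\sqrt K$, it follows from~\eqref{eq:up} and $\kappa y_j\ge\eta K$. Hence $\E B'=o(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
In regime (A), fix a small $\eta>0$ and take $K=(1+\eta)\alpha$. By~\eqref{eq:m}, $m=O(\alpha)=o(n)$. By (F3), $\mu=(1+O(\eta))\Lambda$. Thus $B'=0$ whp and $\P[B=0]\ge e^{-\mu}-o(1)$. As $K-K^{2/3}\ge\alpha$ for large $n$, letting $\eta\to0$ proves the claim.

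In regime (B), take $K=(1-\epsilon/2)\alpha$ and $\eta=\epsilon/8$, so that $(1+2\eta)K\le(1-\epsilon/4)\alpha$. Lemma~\ref{lem:par} and~\eqref{eq:m} give $m\le\kappa N^{1-\epsilon/4+o(1)}=o(n)$. By (F1), $\mu\le(1-\epsilon/4)(R+1)$. If $R\to\infty$, Chebyshev's inequality for the sum dominating $B$ and Markov's inequality for $B'$ show that $B+B'\le R$ whp. If $R$ is bounded, then $\mu\to0$ by (F2), so $B+B'=0$ whp. In either case, whp the output has size at least $K-K^{2/3}-R\ge(1-\epsilon)\alpha$.
\end{proof}

\subsection{Impossibility for Online Algorithms}\label{sec:imp}

Fix an online algorithm with $R$ discards. Put $K=\lceil\alpha\rceil$ in regime (A) and $K=\lceil(1+\epsilon)\alpha\rceil$ in regime (B). If the algorithm succeeds, it accepts at least $K$ vertices, and the first $K$ of them contain no $R+1$ pairwise disjoint conflicts. We bound the probability of this weaker event. In doing so we may assume that the algorithm stops accepting after $K$ vertices.

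\subsubsection{The Cleaned Set}

Define sets $J_t$, starting from $J_0=\emptyset$, as follows. In round $t$, add $t$ to $J_{t-1}$ if it is accepted. Then remove the vertices of a maximal family of disjoint conflicts of $H_t$ in the resulting set, chosen by a fixed rule. What remains is $J_t$, and it is feasible in $H_t$.

All conflicts ever removed are pairwise disjoint, and they remain conflicts in $H_n$. At least one is removed whenever $t$ spoils $J_{t-1}$, and whenever $t$ is accepted without extending $J_{t-1}$.

By Lemma~\ref{lem:par}, we can choose $\delta=\delta_n\to0$ so slowly that
\begin{equation}\label{eq:delta}
R+1=o(\delta\alpha)\qquad\text{and}\qquad R+1=o(\delta^{\beta+2}\alpha x^\beta).
\end{equation}
Set
\[t_0=n-\lceil\delta n\rceil,\qquad s_0=\lceil\delta\alpha\rceil,\qquad s_1=K-(\beta+1)R,\]
and take the events $\cG_t$ from Lemma~\ref{lem:step}. Let $\cS$ be the event that $K$ vertices are accepted, at most $R$ conflicts are removed, and all the $\cG_t$ occur. The success probability is at most $\P[\cS]+o(1)$. On $\cS$ we have $|J_n|\ge s_1$.

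Since $s_0\to\infty$, \eqref{eq:low} gives a sequence $\eta=\eta_n\to0$ with the following property. If $t>t_0$, $\cG_{t-1}$ holds and $|J_{t-1}|=s\ge s_0$, then
\begin{equation}\label{eq:race}
\P[t\text{ spoils }J_{t-1}\mid\cF_{t-1}]\ge\rho_s\,\P[t\text{ extends }J_{t-1}\mid\cF_{t-1}],\qquad \rho_s:=\frac{f((1-\eta)s/\kappa)}N .
\end{equation}
We split $\cS$ according to the size of $J_{t_0}$.

\begin{proposition}\label{prop:early}
$\P[\cS,\ |J_{t_0}|\ge s_0]=o(1)$.
\end{proposition}

\begin{proposition}\label{prop:late}
Let $X$ be a sum of independent Bernoulli variables with means $\rho_s/(1+\rho_s)$, for $s_0\le s<s_1$. Then $\P[\cS,\ |J_{t_0}|<s_0]\le\P[X\le R]$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
By the two propositions, it suffices to bound $\P[X\le R]$. Since $f$ is increasing, every integer $b>s_0$ satisfies
\begin{equation}\label{eq:sum}
\sum_{s_0\le s<b}\rho_s\ge\frac1N\int_{s_0-1}^{b-1}f\Big(\frac{(1-\eta)u}\kappa\Big)du\ge\frac1M F\Big(\frac{(1-\eta)(b-1)}\kappa\Big)-\delta\Lambda .
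\end{equation}
The last step uses $F(\delta x)\le\delta F(x)=\delta\Lambda M$.

In regime (A), $s_1=K$ and $\rho_s\le g(x)e^{x^\beta}=o(1)$ for $s<s_1$. Taking $b=s_1$ in~\eqref{eq:sum} and using (F3), we get $\E X\ge\Lambda-o(1)$. Hence $\P[X=0]\le e^{-\E X}\le e^{-\Lambda}+o(1)$.

In regime (B), we claim that $\E X\to\infty$ and $\E X\ge(1+\epsilon/8)(R+1)$ for large $n$. Chebyshev's inequality then gives $\P[X\le R]=O(1/\E X)=o(1)$.

To prove the claim, take $b=\lceil(1+\epsilon/2)\alpha\rceil$, so that $s_1-b\ge\epsilon\alpha/3$ for large $n$. If $\rho_b\ge\epsilon/8$, the indices $s\ge b$ alone give $\E X=\Omega(\alpha)\gg R+1$. Otherwise $\rho_s<\epsilon/8$ for all $s<b$, and~\eqref{eq:sum} gives
\[
\E X\ge\frac{R+1}{1+\epsilon/8}\left(\frac{F((1+\epsilon/3)x)}{F(x)}-\delta\right).
\]
By (F1), the bracket is at least $1+\epsilon/3-\delta\ge(1+\epsilon/8)^2$ for large $n$. By (F2), it tends to infinity when $R$ is bounded. The claim follows.
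\end{proof}

\subsubsection{Early Starts: Proof of Proposition~\ref{prop:early}}

Call a round $t>t_0$ \emph{bad} if $\cG_{t-1}$ fails, or $|J_{t-1}|<s_0/2$, or $t$ spoils $J_{t-1}$. By~\eqref{eq:low}, each such round is bad with conditional probability at least $g(\delta x/2)/2$, whatever the history. The number of bad rounds therefore dominates a binomial variable with mean
\[
\tfrac12\lceil\delta n\rceil\,g(\delta x/2)=\Omega(\delta^{\beta+2}\alpha x^\beta).
\]
By~\eqref{eq:delta}, whp there are more than $R$ bad rounds.

On the other hand, suppose that $\cS$ holds and $|J_{t_0}|\ge s_0$. Then $|J_t|\ge s_0-(\beta+1)R\ge s_0/2$ for all $t\ge t_0$. Every bad round thus spoils the cleaned set and removes a conflict, so there are at most $R$ bad rounds.\qed

\subsubsection{Late Starts: Proof of Proposition~\ref{prop:late}}

Condition on a history through round $t_0$ with $|J_{t_0}|<s_0$. For $s\ge s_0$, let $\tau_s$ be the first time $t>t_0$ with $|J_t|=s$. Call round $t$ \emph{decisive} if $\cG_{t-1}$ fails, or $t$ is accepted, or $t$ extends or spoils $J_{t-1}$. Let $\nu_s$ be the first decisive round after $\tau_s$. Times that do not exist are set to $\infty$.

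The cleaned set changes only in decisive rounds, and it grows by at most one vertex per round. Hence $\tau_s<\nu_s\le\tau_{s+1}$ whenever $\tau_{s+1}$ is finite.

Put $Y_s=0$ if $\nu_s$ is finite, $\cG_{\nu_s-1}$ holds, and vertex $\nu_s$ extends $J_{\nu_s-1}$. Otherwise put $Y_s=1$. On $\cS$, the rounds $\nu_s$ with $s_0\le s<s_1$ are finite and distinct, and each one with $Y_s=1$ removes a conflict. So $\cS$ implies
\[\sum_{s_0\le s<s_1}Y_s\le R.\]

The event $A_t=\{\tau_s<t\le\nu_s\}\cap\cG_{t-1}$ belongs to $\cF_{t-1}$, and on it $|J_{t-1}|=s$. On $\{\tau_s<\infty\}$, \eqref{eq:race} therefore gives
\begin{align*}
\rho_s\,\P[Y_s=0\mid\cF_{\tau_s}]&=\rho_s\sum_t\P[A_t,\ t\text{ extends }J_{t-1}\mid\cF_{\tau_s}]\\
&\le\sum_t\P[A_t,\ t\text{ spoils }J_{t-1}\mid\cF_{\tau_s}]\le\P[Y_s=1\mid\cF_{\tau_s}].
\end{align*}
If $\tau_s$ is finite, then $Y_{s_0},\dots,Y_{s-1}$ are determined by time $\tau_s$. If it is infinite, then $Y_s=1$. It follows that
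\[\P[Y_s=1\mid Y_{s_0},\dots,Y_{s-1}]\ge\frac{\rho_s}{1+\rho_s}.\]
Thus $\sum_{s_0\le s<s_1}Y_s$ stochastically dominates $X$, which proves the proposition.\qed

\section{Distance-$k$ Independent Sets in $G(n,p)$}

Throughout this section $G\sim G(n,p)$, $d\to\infty$ and $q=d^k/n=o(\log n)$. We have $\acomp=(\log N)/q\to\infty$. Indeed, if $q\le1$ this follows from $N=d^k\to\infty$, and if $q>1$ then $\log N\ge\log n\gg q$. Also $p\le n^{-1/2+o(1)}$ and $\log N=O(\log n)$.

\subsection{Statistical Threshold}

We prove Theorem~\ref{thm:Dstat} using three standard inequalities for product measures~\cite[Chapters~6--8]{AS}.
\begin{itemize}
\item \emph{Harris.} Decreasing events are positively correlated. A decreasing event and an increasing event are negatively correlated.
\item \emph{Janson.} For a family $\mathcal Q$ of edge sets, the probability that $G$ contains none of them is at most $\exp(-\sum_{P\in\mathcal Q}p^{|P|}+\Delta)$. Here $\Delta$ is the sum of $p^{|P\cup P'|}$ over pairs of distinct intersecting members of $\mathcal Q$.
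\item \emph{Talagrand.} Suppose that changing one coordinate changes $Y$ by at most $1$, and that the event $Y\ge j$ can always be certified by $j$ coordinates. Then $\P[Y\le K-u\sqrt K]\,\P[Y\ge K]\le e^{-u^2/4}$ for $u\ge0$.
\end{itemize}

\begin{lemma}\label{lem:janson}
Let $U\subseteq[n]$ with $|U|=O(\acomp)$. Let $\mathcal Q$ be any family of paths of length $k$ in the complete graph on $[n]$, each with both ends in $U$. Then, uniformly in $U$ and $\mathcal Q$,
\[\P[G\text{ contains no path of }\mathcal Q]\le\exp\big(-|\mathcal Q|p^k+o(\acomp)\big).\]
\end{lemma}

\begin{proof}
Fix $P\in\mathcal Q$ and $1\le j<k$. We count the paths $P'\in\mathcal Q$ that share exactly $j$ edges with $P$. There are $O(1)$ choices for the shared edges and their placement along $P'$, and these edges cover at least $j+1$ vertices.

If an end of $P'$ is not covered, it has at most $|U|$ choices, and at most $k-j-1$ further vertices remain to be chosen. If both ends are covered, the shared edges form at least two subpaths and so cover at least $j+2$ vertices. In either case there are $O(|U|n^{k-j-1})$ choices of $P'$.

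Since $n^{k-j-1}p^{k-j}=q/d^j$ and $|\mathcal Q|p^k\le|U|^2q$, we obtain
\[\Delta=O(|U|^3q^2/d)=O(\acomp\log^2d/d)=o(\acomp).\]
Janson's inequality completes the proof.
\end{proof}

For the upper bound in Theorem~\ref{thm:Dstat}, let $K=\lceil(2+\epsilon)\acomp\rceil$. By Lemma~\ref{lem:janson}, the expected number of feasible $K$-sets is at most
\[(en/K)^K\exp\big(-(1-o(1))qK^2/2\big)\le N^{-(\epsilon/2-o(1))K}=o(1).\]

For the lower bound, fix $0<\delta<1/(2k)$ and put $\gamma=\delta^2/3$. Fix a set $W$ of $\lceil nN^{-\delta}\rceil$ vertices, and let
\[K=\lceil2(1-\delta-\gamma)\acomp\rceil,\qquad K_1=\lceil(1-\gamma)K\rceil .\]
Then $|W|/K=N^{1-\delta-o(1)}$. A path is \emph{primary} if it has length $k$, both ends in $W$, and no interior vertex in $W$. A set $S\subseteq W$ is \emph{good} if no primary path of $G$ joins two of its vertices. Let $q'$ be the expected number of primary paths joining two given vertices of $W$. Thus $q'\le q$ and $q'\sim q$.

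\begin{lemma}\label{lem:good}
Whp there is a good set of size $K_1$.
\end{lemma}

\begin{proof}
Let $G'=G-W$, and let $T$ count the sequences of $k-1$ distinct vertices that form a path in $G'$. Then $\E T=q'/p^2$. For $k=2$, $T$ is deterministic. For $k\ge3$, two paths sharing $j\ge1$ edges share at least $j+1$ vertices, which gives $\operatorname{Var}T=O((\E T)^2/(nd))$. So whp $T\le(1+n^{-1/3})q'/p^2$.

Condition on such a $G'$. A given $K$-set in $W$ is good exactly when none of $\binom K2T$ specified pairs of edges is present. By Harris's inequality, this has probability at least
\[(1-p^2)^{\binom K2T}\ge\exp\Big(-\binom K2q'-o(K)\Big),\]
where we used $Kq=O(\log n)$. Let $X$ be the number of good $K$-sets, and put $\mu=\binom{|W|}K\exp(-\binom K2q')$. We have shown that whp $\E[X\mid G']\ge\mu e^{-o(K)}$.

By Lemma~\ref{lem:janson}, two $K$-sets sharing $j$ vertices are both good with probability at most $\exp(-2\binom K2q'+\binom j2q'+o(K))$. The proportion of pairs of $K$-sets with this overlap is at most $\binom Kj(K/|W|)^j$. Also $\binom j2q'\le j(1-\delta-\gamma)\log N$ for $j\le K$. Hence
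\[
\E X^2\le\mu^2e^{o(K)}\Big(1+\frac K{|W|}N^{1-\delta-\gamma}\Big)^K=\mu^2e^{o(K)} .
\]
By Markov's inequality, whp $\E[X^2\mid G']\le K\,\E X^2$. The Cauchy--Schwarz inequality now shows that whp
\[\P[X>0\mid G']\ge e^{-o(K)}.\]

Fix a $G'$ satisfying this bound, and let $Y$ be the largest size of a good set. It is a function of the neighbourhoods in $G'$ of the vertices of $W$, and these neighbourhoods are independent. Whether a set is good depends only on the neighbourhoods of its own members, and subsets of good sets are good. So Talagrand's inequality applies, and
\[\P[Y\le(1-\gamma)K\mid G']\le e^{-\gamma^2K/4+o(K)}=o(1).\qedhere\]
\end{proof}

A path is \emph{secondary} for $S\subseteq W$ if it has length at most $k$, joins two vertices of $S$, and is not primary.

\begin{lemma}\label{lem:secondary}
Whp no good set of size $K_1$ has $\lceil\delta K_1\rceil$ edge-disjoint secondary paths in $G$.
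\end{lemma}

\begin{proof}
By Lemma~\ref{lem:janson}, the expected number of good $K_1$-sets is at most
\[
\Big(\frac{e|W|}{K_1}\Big)^{K_1}e^{-\binom{K_1}2q'+o(K)}=N^{(1-\delta-(1-\gamma)(1-\delta-\gamma)+o(1))K_1}\le N^{(2\gamma+o(1))K_1}.
\]
Fix a $K_1$-set $S\subseteq W$. A secondary path is either shorter than $k$ or has an interior vertex in $W$. Since $1/d\le N^{-\delta}$, the expected number of secondary paths is
\[\nu=O\big(K_1^2q\,(1/d+|W|/n)\big)\le K_1N^{-\delta+o(1)}.\]
With $j=\lceil\delta K_1\rceil$, the probability that $G$ contains $j$ edge-disjoint secondary paths is at most $\nu^j/j!\le N^{-(\delta^2-o(1))K_1}$.

This event is increasing, while the event that $S$ is good is decreasing. By Harris's inequality, the expected number of sets with both properties is at most $N^{(2\gamma-\delta^2+o(1))K_1}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Dstat}]
The upper bound was proved above. For the lower bound, take a good set $S$ from Lemma~\ref{lem:good}. Delete from $G$ the edges of a maximal edge-disjoint family of secondary paths for $S$. Then $S$ is feasible in the remaining graph. By Lemma~\ref{lem:secondary}, whp at most $k\delta K_1$ edges are deleted.

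Restore these edges one at a time, keeping the set feasible as follows. Just before $uv$ is restored, at most one member of the set is within distance $(k-1)/2$ of $u$, and likewise for $v$. Remove these members. Every path of length at most $k$ through $uv$ has an end that was within distance $(k-1)/2$ of $u$ or $v$, so the remaining set stays feasible.

At the end we have a feasible set in $G$ of size at least $(1-2k\delta)K_1=(2-O(\delta))\acomp$. Since $\delta$ can be arbitrarily small, the theorem follows.
\end{proof}

\subsection{Achievability and Impossibility for Online Algorithms}\label{sec:Donline}

\begin{proof}[Proof of Theorem~\ref{thm:Donline}]
Lemma~\ref{lem:par} applies because $\kappa=O(n)$ and $\acomp\to\infty$. Beyond that lemma, Sections~\ref{sec:ach} and~\ref{sec:imp} use only Lemma~\ref{lem:step}, an explicit formula for $a$, and the fact that conflicts have $\beta+1$ vertices and persist as vertices arrive. It thus suffices to prove Lemma~\ref{lem:step} for the distance problem. The formula for $a$ will appear in the proof.

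Write $G_t=G[[t]]$. Let $\cG_t$ be the event that every nonempty $A\subseteq[t]$ with $|A|\le nd^{-3/2}$ has between $(1-\zeta)d|A|$ and $(1+\zeta)d|A|$ neighbours in $[t]\setminus A$. For $t\ge t_0$, the number of these neighbours is binomial with mean
\[(t-|A|)\big(1-(1-p)^{|A|}\big)=(1+o(1))\,d|A|.\]
Since $d\gg\log n$, we can let $\zeta\to0$ so slowly that Chernoff's bound gives failure probability $n^{-\omega(|A|)}$ for each $t$ and $A$. A union bound shows that whp all the $\cG_t$ occur.

Assume $\cG_{t-1}$, and let $J$ be as in Lemma~\ref{lem:step}. By Lemma~\ref{lem:par}, $y=qs=O(\log d)$, so
\[sd^{k-2}=yn/d^2=o(nd^{-3/2}).\]
Let $L_i$ be the set of vertices at distance exactly $i$ from $J$ in $G_{t-1}$, and let $B_i=L_0\cup\dots\cup L_i$. Applying $\cG_{t-1}$ to $B_0,\dots,B_{k-2}$ in turn gives
\[|L_i|=(1+o(1))\,sd^i\quad\text{and}\quad|B_i|=(1+o(1))\,sd^i\qquad(0\le i\le k-1).\]
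In the same way, the ball of radius $i\le k-1$ about any one vertex has size $(1+o(1))d^i$.

\emph{Extending.} If $t$ has a neighbour in $B_{k-1}$, it does not extend $J$. If it has none, then it is at distance more than $k$ from $J$ in $G_t$, and it lies on no path of length at most $k$ between members of $J$. Hence
\[a=(1-p)^{|B_{k-1}|}=e^{-(1+o(1))y}.\]

\emph{Spoiling, upper bound.} Two vertices $u,v\in J$ become a conflict only if $t$ has distinct neighbours $z,z'$ with $\operatorname{dist}(u,z)+\operatorname{dist}(v,z')\le k-2$ in $G_{t-1}$. Therefore
\[
\E[Z\mid\cF_{t-1}]\le(1+o(1))\binom s2p^2\sum_{i+j\le k-2}d^{i+j}\le(1+o(1))\,\frac{k-1}2\,s^2p^2d^{k-2}=(1+o(1))\,g(y).
\]

\emph{Spoiling, lower bound.} Assign to each vertex of $B_{k-2}$ a nearest member of $J$, called its root. Consider the unordered pairs $\{z,z'\}$ with different roots such that $z\in L_i$ and $z'\in L_{k-2-i}$ for some $i$. At most $O(d^j)$ vertices of $L_j$ have a given root. So the number of these pairs is at least
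\[
\frac12\sum_{i=0}^{k-2}|L_i|\big(|L_{k-2-i}|-O(d^{k-2-i})\big)=\big(1-o(1)-O(1/s)\big)\frac{k-1}2\,s^2d^{k-2}.
\]
For each pair, the probability that $z,z'$ are exactly the neighbours of $t$ in $B_{k-2}$ is $(1-o(1))p^2$, because $p|B_{k-2}|=O(y/d)=o(1)$. These events are disjoint, and each creates a walk of length $k$ between two different members of $J$. Hence
\[\P[Z\ge1\mid\cF_{t-1}]\ge(1-o(1)-O(1/s))\,g(y).\]
This proves~\eqref{eq:up} and~\eqref{eq:low}.
\end{proof}

\begin{remark}\label{rem:small}
A cruder bound holds at every density. Let $K\ge4$, and stop when $\lfloor K/2\rfloor$ vertices have been accepted. To reach size $K$ without discards, at least $K/2$ more vertices must arrive, and none of them may have two neighbours among the vertices already accepted. Thus
\[\pi_n(K,0)\le\exp\big(-\Omega(K\min\{1,K^2p^2\})\big),\]
and online algorithms fail whp when $K\gg p^{-2/3}$. For $1\ll d\le n^{o(1)}$, Theorem~\ref{thm:Dstat} shows that they miss the optimum by a factor of at least $n^{1/3-o(1)}$.
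\end{remark}

\end{document}
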